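# TRANSFER OF MINIMAX ESTIMATORS OF A NORMAL MEAN VECTOR FROM KNOWN TO UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

A normal vector $X$ in $p\ge3$ dimensions, with mean $\theta$ and covariance $\Sigma$, is observed along with an independent Wishart $(\Sigma,n)$ matrix. The loss is $(\delta-\theta)^tQ(\delta-\theta)/\operatorname{tr}(Q\Sigma)$, with $Q$ known. It is shown that every measurable family of estimators which are minimax for known $\Sigma$ can be converted into one estimator which is exactly minimax for completely unknown $\Sigma$. For $n\ge 3p$ its risk exceeds the known-covariance risk, averaged over an estimate of $\Sigma$, by at most $C_p(\kappa\log n/n)^{1/2}$, uniformly in $\theta$. Here $\kappa$ is the ratio of the extreme roots of $Q\Sigma$.

Sharper results hold for estimators whose unbiased risk estimate, at a given covariance $\Sigma_0$, never exceeds that of $X$. For fixed $p$ and $n\ge p+8$, the worst-case fraction of the saving at $\Sigma_0$ that must be given up has exact order $\min(1,\kappa/n)$. If $\Sigma_0$ is a multiple of $Q^{-1}$ and it is known that $\Sigma\ge\Sigma_0$, this fraction is at most $2/(n-2)$ for $n\ge5$ in every dimension, and the order is optimal.

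*Key words and phrases.* Minimax, Stein estimation, unknown covariance matrix, Wishart, Hardy inequality.

## 1. Introduction

Suppose $X$ is $N_p(\theta,\Sigma)$, $p\ge3$, and $W$ is an independent Wishart $(\Sigma,n)$ matrix, singular if $n<p$. Fix a positive definite $Q$, and let $R(\delta,\theta,\Sigma)$ be the risk under the loss
$$(\delta-\theta)^tQ(\delta-\theta)/\operatorname{tr}(Q\Sigma).$$
The estimator $X$ has risk 1 and is minimax even when $\Sigma$ is given. Hence $\delta$ is minimax over a set of covariance matrices precisely when its *saving*
$$G(\delta,\theta,\Sigma)=\operatorname{tr}(Q\Sigma)\,[1-R(\delta,\theta,\Sigma)]$$
is nonnegative for all $\theta$ and all $\Sigma$ in the set.

When $\Sigma$ is known there is a large supply of minimax estimators, and the statistician can decide where the saving should occur. Examples are found in Efron and Morris (1972), Berger (1976, 1982), Stein (1981), George (1986) and Tan (2015).

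Much less is available for unknown $\Sigma$ and general $Q$. Gleser (1976) assumed a lower bound on the roots of $Q\Sigma$. Berger, Bock, Brown, Casella and Gleser (1977) removed all assumptions on $\Sigma$ for one family of estimators, with constants found by simulation. Gleser (1979) and Berger and Haff (1983) obtained larger families. Gleser (1986) derived an unbiased risk estimate for estimators generated by a "seed" function, and from it a further minimax family. These papers prove minimaxity for estimators of particular forms, and they invert $W$. For $p>n$, Chételat and Wells (2012) treat the different loss $Q=\Sigma^{-1}$ (see also Foroushani and Nkurunziza (2023)), and Wang, Tong, Cao and Miao (2014) give asymptotic results for known $Q$.

The estimators of Berger et al. (1977) were built by analogy with the case of known $\Sigma$. The present paper shows that the analogy holds for all minimax estimators, and measures its cost. Let $\mathrm{ch}_{\min}$ and $\mathrm{ch}_{\max}$ denote extreme characteristic roots, and put
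$$\kappa(\Sigma)=\frac{\mathrm{ch}_{\max}(Q\Sigma)}{\mathrm{ch}_{\min}(Q\Sigma)},\qquad T(\Sigma)=\mathrm{ch}_{\max}(Q\Sigma)\operatorname{tr}[(Q\Sigma)^{-1}],$$
so that $\kappa\le T\le p\kappa$.

**Theorem 1.** *Let $\delta_\Sigma(x)$ be jointly measurable, with $\delta_\Sigma$ minimax when $\Sigma$ is known, and let $r(\theta,\Sigma)=R(\delta_\Sigma,\theta,\Sigma)$. For $n\ge3p$ the estimator $\delta^*(X,W)$ of Section 2 is minimax over all positive definite $\Sigma$, and for all $\theta,\Sigma$,*
$$R(\delta^*,\theta,\Sigma)\le E\,r(\theta,\hat\Sigma)+C_p\Big(\frac{\kappa(\Sigma)\log n}{n}\Big)^{1/2}.\tag{1.1}$$
*Here $N\hat\Sigma$ is Wishart $(\Sigma,N)$, $N=\lfloor n/3\rfloor$, and $C_p$ depends only on $p$.*

*If only one estimator $\delta_{\Sigma_0}$ is given, the same construction yields an estimator, minimax over all $\Sigma$, which satisfies (1.1) at $\Sigma=\Sigma_0$ with $\hat\Sigma$ replaced by $\Sigma_0$.*

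No form or smoothness is required of $\delta_\Sigma$. If $r(\theta,\cdot)$ is continuous at $\Sigma$ uniformly in $\theta$, the right side of (1.1) tends to $r(\theta,\Sigma)$ uniformly in $\theta$.

The exact order of the cost can be found for the estimators whose minimaxity follows from Stein's identity. Call $\delta=X+\gamma(X)$ a *Stein estimator at $\Sigma_0$* if $\gamma$ is locally square integrable and
$$V=-2\operatorname{div}(\Sigma_0Q\gamma)-\gamma^tQ\gamma\tag{1.2}$$
is, in the sense of distributions, a nonnegative locally integrable function. Then $V(X)$ is the unbiased estimate of the saving.

Let $\mathcal S$ be a set of covariance matrices containing $\Sigma_0$. Say that the fraction $\rho$ *can be retained over $\mathcal S$* if, for every Stein estimator $\delta$ at $\Sigma_0$, there is an estimator $\delta^*(X,W)$, minimax over $\mathcal S$, with
$$G(\delta^*,\theta,\Sigma_0)\ge\rho\,G(\delta,\theta,\Sigma_0)\quad\text{for all }\theta.$$

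**Theorem 2.** *There is an absolute constant $C$ such that, for $n\ge p+8$, the fraction*
$$\rho=\Big(1+\frac{C\,T(\Sigma_0)}{n-p}\Big)^{-1}$$
*can be retained over all positive definite matrices.*

**Theorem 3.** *Let $n\ge5$, let $p$ be arbitrary, and let $\mathcal S=\{\Sigma:\mathrm{ch}_{\min}(Q\Sigma)\ge\lambda\}$, with $\lambda>0$ and $\Sigma_0\in\mathcal S$. Then the fraction*
$$\rho=\frac{n-4}{n-2}\cdot\frac{\lambda}{\mathrm{ch}_{\max}(Q\Sigma_0)}$$
*can be retained over $\mathcal S$.*

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $p\ge3$, any fraction which can be retained over $\{\Sigma:\Sigma\ge\Sigma_0\}$ satisfies*
$$\rho\le1-c\min\{1,\kappa(\Sigma_0)/n\}.$$

By Theorems 2 and 4, for fixed $p$ and $n\ge p+8$ the cost of a completely unknown covariance has order $\min(1,\kappa/n)$. Theorem 3 concerns the model of Gleser (1976). With $\Sigma_0=\lambda Q^{-1}$ it says that 22 degrees of freedom suffice to keep 90 percent of the saving of every Stein estimator, at every $\theta$, however large $p$ may be.

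## 2. Minimaxity of $\delta^*$

Replacing $X$ and $W$ by $Q^{1/2}X$ and $Q^{1/2}WQ^{1/2}$, take $Q=I$ from now on. Write $W=\sum_{j=1}^ny_jy_j^t$, with the $y_j$ independent $N_p(0,\Sigma)$. Estimators may use the $y_j$ and auxiliary randomization. Indeed $(X,W)$ is sufficient and the loss is convex, so conditional expectation given $(X,W)$ produces an estimator with no larger risk.

Let $\phi_\Sigma$ be the $N_p(0,\Sigma)$ density and $\|\cdot\|$ the operator norm. Let $D$ be the gradient on symmetric matrices, so that $dF=\operatorname{tr}(DF\,dW)$. For $n\ge p$ the Wishart density $f_\Sigma$ satisfies
$$2Df_\Sigma=(n^*W^{-1}-\Sigma^{-1})f_\Sigma,\qquad n^*=n-p-1.\tag{2.1}$$
The first lemma is a case of the identity of Stein and Haff (see Haff (1979)). It is used here in the manner of Gleser (1986).

**Lemma 1.** *Let $n\ge p$, and let $a(W)\ge0$ be locally Lipschitz, with $a$, $a/\mathrm{ch}_{\min}(W)$ and $\|Da\|$ integrable. Then $B=n^*aW^{-1}+2Da$ satisfies $E_\Sigma B=(E_\Sigma a)\Sigma^{-1}$.*

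*Proof.* If $a$ has compact support in the open cone, integrate by parts using (2.1). In general, multiply $a$ by cutoffs in $\mathrm{ch}_{\min}(W)$ and $\operatorname{tr}W$ whose gradients are bounded by a constant times $1/\mathrm{ch}_{\min}(W)$, and use dominated convergence. ∎

For given $\Sigma_0$ and $\gamma$, define the linear functional
$$\Lambda(q)=\int\big(2\gamma^t\Sigma_0\nabla q-|\gamma|^2q\big)\,dx.$$
Expanding the loss shows that $\Lambda(\phi_{\Sigma_0}(\cdot-\theta))=G(X+\gamma,\theta,\Sigma_0)$.

Suppose $\|B\Sigma_0\|^2\le a$. Let $X'$ be $X$ plus noise, with $X$, the noise and $B$ independent. Let $q$ be the density of $X'$, and assume $\int|\gamma|^2q<\infty$. Since $E[\Sigma^{-1}(\theta-X)\mid X']=\nabla q(X')/q(X')$, Lemma 1 gives
$$G\big(X+B\Sigma_0\gamma(X'),\theta,\Sigma\big)\ge(E_\Sigma a)\,\Lambda(q).\tag{2.2}$$
The noise will be chosen so that $q$ is a positive mixture of translates of $\phi_{\Sigma_0}$ for *every* $\Sigma$, including those smaller than $\Sigma_0$.

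**Lemma 2.** *There is an even probability density $k$ on the line, lying between two positive multiples of $(1+z^2)^{-2}$, with $|k^{(j)}|\le k$ for all $j$.*

*Proof.* Convolve the normalized function $(1+z^2)^{-2}$ with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Call the result $k_0$. Let $\omega$ be a Schwartz function whose transform equals 1 on $[-1,1]$. The inequality $1+z^2\le2(1+y^2)(1+(z-y)^2)$ shows that $k_0$ has the two-sided bound, and that $k_0*|\omega'|\le bk_0$ for some $b$. Since $k_0^{(j)}=k_0^{(j-1)}*\omega'$, induction gives $|k_0^{(j)}|\le b^jk_0$. Take $k(z)=k_0(z/b)/b$. ∎

Put $k_\eta(z)=k(z/\eta)/\eta$, and for $d\ge0$ put $k_{\eta,d}=\sum_{j\ge0}(-d/2)^jk_\eta^{(2j)}/j!$. Then
$$|k_{\eta,d}-k_\eta|\le\big(e^{d/(2\eta^2)}-1\big)k_\eta.\tag{2.3}$$
Let $K_\eta$ and $K_{\eta,d}$ be the $p$-fold products of these functions. Fourier transformation shows that $K_{\eta,d}*N(0,dI)=K_\eta$.

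**The estimator.** In the rest of this section, constants depend only on $p$. Put $\tau^2=A\log N/N$, where $A\ge16p$ is a sufficiently large constant. For $N$ below a fixed threshold take $\delta^*=X$, which satisfies (1.1) if $C_p$ is large. It may therefore be assumed that $N$ is large, that $\tau\le1/4$, and that $N\tau^2\ge8p$.

From disjoint sets of the $y_j$ form Wishart $(\Sigma,N)$ matrices $W_1,W_2,W_3$. Put
$$\Sigma_0=W_1/N,\qquad\gamma(x)=\delta_{\Sigma_0}(x)-x,\qquad S_j=\Sigma_0^{-1/2}W_j\Sigma_0^{-1/2}/N\quad(j=2,3).$$
For the second assertion of Theorem 1, use the given $\Sigma_0$ instead. Define
$$\chi=\min\{1,(2-\|S_2-I\|/\tau)_+\},\qquad\beta=\big(1+6\tau\sqrt{\kappa(\Sigma_0)}\big)^{-1},\qquad a(W_2)=\beta^2\chi^2.$$
Let $B$ be as in Lemma 1, with $W_2$ and $N$ in place of $W$ and $n$.

Put $\eta^2=2\tau$. Draw $Z$ from $K_\eta$ if $\mathrm{ch}_{\min}(S_3)\ge1-\tau$, and from $K_2$ otherwise. The estimator is
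$$\delta^*=E\big[X+B\Sigma_0\,\gamma(X+\Sigma_0^{1/2}Z)\ \big|\ X,W\big].\tag{2.4}$$

**Proof of Theorem 1.** It suffices to treat the randomized estimator inside (2.4). Condition on $W_1$, and write $g(\theta)=G(\delta_{\Sigma_0},\theta,\Sigma_0)$. Minimaxity of $\delta_{\Sigma_0}$ gives
$$0\le g\le\operatorname{tr}\Sigma_0,\qquad \sup_\theta E_{\theta,\Sigma_0}|\gamma(X)|^2\le4\operatorname{tr}\Sigma_0.\tag{2.5}$$

Differentiating $\chi$ with respect to $S_2$,
$$B\Sigma_0=\beta^2\chi\,\Sigma_0^{-1/2}\Big[\frac{N-p-1}{N}\chi S_2^{-1}+\frac4ND\chi\Big]\Sigma_0^{1/2}.$$
Where $\chi>0$, one has $\|S_2-I\|\le2\tau$ and $\|D\chi\|\le1/\tau$. The bracket therefore differs from $\chi I$ by at most $4\tau+2(p+1)/N+4/(N\tau)\le6\tau$. Hence $\|B\Sigma_0\|\le\beta\chi=\sqrt a$, as (2.2) requires.

Let
$$\tilde\Sigma=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2},\qquad d=(1-\mathrm{ch}_{\min}(\tilde\Sigma))_+,\qquad\alpha=P(\mathrm{ch}_{\min}(S_3)\ge1-\tau).$$
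Define the finite signed measure
$$\nu=[\alpha K_{\eta,d}+(1-\alpha)K_{2,d}]*N(0,\tilde\Sigma-(1-d)I).$$
Then $\nu*\phi_I$ is the density of $\Sigma_0^{-1/2}(X-\theta)+Z$. By (2.2), (2.5) and Fubini's theorem, the conditional saving is at least
$$(E_\Sigma a)\int g(\theta+\Sigma_0^{1/2}z)\,\nu(dz).\tag{2.6}$$

It will be shown that $\nu\ge0$. Since $d<1$, (2.3) gives $K_{2,d}\ge2^{-p}K_2$. If $d\le2\tau$, it also gives $K_{\eta,d}\ge0$. If $d>2\tau$, consider the direction belonging to the smallest root of $\tilde\Sigma$. This yields
$$\alpha\le P(\chi^2_N/N\ge1+d/2)\le e^{-Nd^2/32}.$$
Moreover $|K_{\eta,d}|\le e^{pd/(4\tau)}K_\eta$ and $K_\eta\le C\tau^{-p/2}K_2$. Because $Nd\tau\ge16p$,
$$\alpha|K_{\eta,d}|\le C\tau^{-p/2}e^{-Nd^2/64}K_2\le CN^{p/4-A/16}K_2\le2^{-p-1}K_2$$
for large $N$. Also $\alpha\le1/2$. Thus $\nu$ is a probability measure in all cases. So (2.6) is nonnegative for every $W_1$, $\theta$ and $\Sigma$, and $\delta^*$ is minimax.

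To obtain (1.1), recall that if $NS$ is Wishart $(I,N)$, then $P(\|S-I\|>\tau/4)\le Ce^{-cN\tau^2}$. This is at most $C/N$ when $A$ is large. Hence, with probability at least $1-C/N$,
$$\|\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}-I\|\le\tau/4.$$
On this event $\|\tilde\Sigma-I\|\le\tau/3$ and $\kappa(\Sigma_0)\le2\kappa(\Sigma)$. The same tail bound then gives $\alpha\ge1-C/N$ and $E_\Sigma a\ge\beta^2(1-C/N)$. The measure $\nu$ is symmetric, and its covariance $\operatorname{Cov}(Z)+\tilde\Sigma-I$ has trace at most $C\tau$.

Each derivative of $\phi_I$ of order at most three is bounded by a constant times a finite sum of translates of $\phi_I$. Differentiating $g=\Lambda(\phi_{\Sigma_0}(\cdot-\theta))$ under the integral and using (2.5) therefore bounds the Hessian of $z\mapsto g(\theta+\Sigma_0^{1/2}z)$ by $C\operatorname{tr}\Sigma_0$. By Taylor's theorem, the integral in (2.6) is at least $g(\theta)-C\tau\operatorname{tr}\Sigma_0$.

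On the event above, $|\operatorname{tr}\Sigma_0/\operatorname{tr}\Sigma-1|\le\tau/4$. The conditional risk is consequently at most $r(\theta,\Sigma_0)+C\tau\sqrt{\kappa(\Sigma)}$ there. Off the event it is at most 1. Averaging over $W_1$ proves (1.1). For a fixed $\Sigma_0=\Sigma$ the event is certain, which proves the second assertion. ∎

## 3. The saving that can be retained

Theorems 2 and 3 are proved by comparing Bayes risks. The connection between Bayes risks and Dirichlet integrals goes back to Brown (1971). The next two lemmas use standard arguments. Here $H^1$ is the space of square integrable functions with square integrable gradient.

**Lemma 3.** *For a Stein estimator at $\Sigma_0$ and $u\in H^1$, the function $|\gamma|u$ is square integrable and*
$$\int Vu^2=\Lambda(u^2)\le4\int|\Sigma_0\nabla u|^2.\tag{3.1}$$
*In particular $G(\delta,\theta,\Sigma_0)=E_{\theta,\Sigma_0}V(X)$.*

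*Proof.* For smooth $u$ of compact support, (1.2) gives $\int Vu^2=\int(4u\gamma^t\Sigma_0\nabla u-|\gamma|^2u^2)$. Completing the square proves (3.1). Since the left side is nonnegative, also $\int|\gamma|^2u^2\le16\int|\Sigma_0\nabla u|^2$. These two bounds extend (3.1) to $H^1$ by continuity. For the last statement take $u^2=\phi_{\Sigma_0}(\cdot-\theta)$. ∎

Consider a prior with masses $\pi_i$ at finitely many points $(\theta_i,\Sigma_i)$. Let $f_i$ be the density of $y=(y_1,\dots,y_n)$ under $\Sigma_i$, and put
$$m_i(x)=\pi_i\phi_{\Sigma_i}(x-\theta_i),\qquad m=\sum_im_if_i,\qquad J=\sum_i(\Sigma_i\nabla m_i)f_i.$$
The integrated saving of $X+h(X,y)$ is $\iint(2h^tJ-|h|^2m)$. It is maximized by $h=J/m$, and the maximum is
$$\mathcal B(\pi)=\iint\frac{|J|^2}{m}\,dx\,dy.\tag{3.2}$$
For $n\ge p$, Wishart densities may be used in place of the $f_i$.

**Lemma 4.** *Let $b\ge0$ be a function on $\mathbb R^p\times\mathcal S$. Suppose $\mathcal B(\pi)\ge\sum_i\pi_ib(\theta_i,\Sigma_i)$ for all finitely supported priors on this set. Then some estimator has $G\ge b$ throughout $\mathbb R^p\times\mathcal S$.*

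*Proof.* Fix finitely many parameter points and $\varepsilon>0$. The vectors bounded above by the vector of savings of some estimator form a convex set. If it omitted the vector $(b(\theta_i,\Sigma_i)-\varepsilon)_i$, a separating hyperplane would give a prior violating the hypothesis.

Now fix one sampling distribution $P_*$ of $(X,y)$. All the others are equivalent to it. The sets
$$\{h\in L^2(P_*):G(X+h,\theta,\Sigma)\ge b(\theta,\Sigma)-\varepsilon\}$$
are convex, and they are closed by Fatou's lemma. Those belonging to $P_*$ are bounded, hence weakly compact. Every finite intersection is nonempty, so the whole intersection is nonempty. ∎

Let $m_0$ be the sum of those $m_i$ with $\Sigma_i=\Sigma_0$, and let $f_0$ and $E_0$ refer to $\Sigma_0$. Apply Lemma 4 with $b=\rho G(\delta,\theta,\Sigma_0)$ at $\Sigma_0$ and $b=0$ elsewhere. Then $\sum\pi_ib(\theta_i,\Sigma_i)=\rho\int Vm_0$. By Lemma 3, the fraction $\rho$ can be retained provided that for each prior there is a $u\in H^1$ with
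$$u^2\ge m_0,\qquad 4\rho\int|\Sigma_0\nabla u|^2\le\mathcal B(\pi).\tag{3.3}$$
The estimator $\delta$ no longer appears in this condition.

**Proof of Theorem 2.** Use Wishart densities, and define
$$M(x)=\Big(\int m(x,w)^{2/3}f_0(w)^{1/3}\,dw\Big)^{3/2},\qquad\zeta=\Big(\frac{m}{Mf_0}\Big)^{1/3}.$$
Then $m_0\le M\le\int m\,dw$, $E_0\zeta^2=1$ and $\nabla M=\int\zeta^{-1}\nabla m\,dw$.

Fix $x$. The ratio $m/f_0$ is a positive combination of exponentials of linear functions of $w$. So $\log\zeta$ is convex in $w$, with bounded first and second derivatives. The ratio $J/m$ is bounded too. The integrands below are bounded by a constant times $(1+\|w^{-1}\|^2)(\det w)^{n^*/2}e^{-c\operatorname{tr}w}$. As $n^*\ge7$, integration by parts produces no boundary terms.

Fix a unit vector $s$ and put $v=\Sigma_0s$. Let $e$ run over an orthonormal basis. Let $\partial_e$ be the derivative in $w$ in the direction $ev^t+ve^t$, and put $\ell_e=n^*e^tw^{-1}v$. By (2.1), $(\ell_e-\partial_e)f_i=(e^t\Sigma_i^{-1}v)f_i$. Hence $v^t\nabla m=\sum_e(\ell_e-\partial_e)\,e^tJ$, and integration by parts gives
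$$v^t\nabla M=\sum_e\int\zeta^{-1}(\ell_e-\partial_e\log\zeta)\,e^tJ\,dw.$$
Since $\zeta^{-2}m=M\zeta f_0$, the Schwarz inequality yields
$$\frac{(v^t\nabla M)^2}{M}\le E_0\Big[\zeta\sum_e(\ell_e-\partial_e\log\zeta)^2\Big]\int\frac{|J|^2}{m}\,dw.\tag{3.4}$$

Convexity of $\log\zeta$ means that $(\partial_e\zeta)^2/\zeta\le\partial_e^2\zeta$. Also $\partial_e\log f_0=\ell_e-e^ts$. Moving the derivatives off $\zeta$ gives
$$E_0\big[\zeta(\ell_e-\partial_e\log\zeta)^2\big]\le E_0\big[\ell_e^2\zeta-2\ell_e\partial_e\zeta+\partial_e^2\zeta\big]=E_0\big[\zeta\{(2\ell_e-e^ts)^2+3\partial_e\ell_e\}\big].$$
Here
$$\partial_e\ell_e=-n^*\big[(e^tw^{-1}e)(v^tw^{-1}v)+(e^tw^{-1}v)^2\big]\le0.$$
Sum over $e$ and use $E_0\zeta^2=1$. The first factor on the right of (3.4) is then at most
$$\Gamma=\sup_{|s|=1}\big(E_0\,|2n^*W^{-1}\Sigma_0s-s|^4\big)^{1/2},$$
which does not depend on the prior. Maximize (3.4) over $s$ and integrate over $x$. This proves (3.3) with $u=\sqrt M$ and $\rho=1/\Gamma$.

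It remains to bound $\Gamma$. Let $l=n-p+1\ge9$. Partition the standardized Wishart matrix along $\Sigma_0^{1/2}s$ (Muirhead (1982), Theorem 3.2.10). This gives the representation
$$n^*W^{-1}\Sigma_0s=A(s+\xi),\qquad A=\frac{l-2}{\chi^2_l},\qquad\xi=\frac{|\Sigma_0^{1/2}s|\ \Sigma_0^{-1/2}z}{(\chi^2_{l+1})^{1/2}}.$$
Here $z$ is standard normal on the hyperplane orthogonal to $\Sigma_0^{1/2}s$, and $z$, $\chi^2_l$, $\chi^2_{l+1}$ are independent. With absolute constants,
$$EA=1,\qquad E(A-1)^4\le C/l^2,\qquad E|\xi|^4\le CT(\Sigma_0)^2/l^2.$$
So $2n^*W^{-1}\Sigma_0s-s=s+\omega$, where $\omega=2(A-1)s+2A\xi$ has mean zero and $(E|\omega|^4)^{1/2}\le CT(\Sigma_0)/l$. Finally,
$$E|s+\omega|^4\le1+8E|\omega|^2+3E|\omega|^4\le\big(1+4(E|\omega|^4)^{1/2}\big)^2.$$
Hence $\Gamma\le1+CT(\Sigma_0)/(n-p)$. ∎

## 4. A bound free of the dimension

When $n<p$ there is no $W^{-1}$ with which to recover $\nabla m$ from $J$. It is still possible to control the derivatives of $m$ along the observed vectors $y_j$, at the cost of two degrees of freedom. Put $k=n-2$.

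**Lemma 5.** *Let $\psi_1,\dots,\psi_k$ be smooth compactly supported real functions of $(y_1,\dots,y_k)$, and let $H=E[\sum_j\nabla_{y_j}\psi_j\mid W]$. Then for every $\Sigma$,*
$$\Sigma\,E_\Sigma H=\sum_jE_\Sigma[y_j\psi_j],\qquad E_\Sigma[H^t\Sigma H]\le k\sum_jE_\Sigma\psi_j^2.$$

*Proof.* By sufficiency, $H$ does not depend on $\Sigma$. The equality is Stein's identity. For the inequality, a linear change of variables allows $\Sigma=I$.

The following expansion will be used (Faraut and Korányi (1990), Theorem 3.8). For real symmetric $A,A'$ of norm less than 1, and real $b$,
$$\det(I-AA')^{-b}=\sum_\mu(b)_\mu K_\mu(A,A'),\qquad(b)_\mu=\prod_i\prod_{j=0}^{\mu_i-1}\Big(b-\frac{i-1}2+j\Big).$$
The sum is over partitions $\mu$ with at most $p$ parts. Each $K_\mu$ is a positive semidefinite kernel, homogeneous of degree $|\mu|$ in each argument.

Let $L_A^{(n)}$ be the likelihood ratio of $\Sigma=I+A$ to $\Sigma=I$, based on $n$ vectors. A Gaussian integral gives
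$$E\,L^{(n)}_AL^{(n)}_{A'}=\det(I-AA')^{-n/2}.$$
For a finite sum $F=\sum c_iL_{A_i}^{(n)}$, put
$$\bar F=E[F\mid y_1,\dots,y_k]=\sum c_iL^{(k)}_{A_i},\qquad q_\mu=\sum_{i,j} c_ic_jK_\mu(A_i,A_j)\ge0.$$
The Ornstein–Uhlenbeck semigroup $P_s$ takes $L_A^{(k)}$ to $L^{(k)}_{e^{-2s}A}$, and $E|\nabla\bar F|^2$ is minus the derivative of $E[\bar FP_s\bar F]$ at $s=0$. Therefore
$$EF^2=\sum_\mu(n/2)_\mu q_\mu,\qquad kE\bar F^2+E|\nabla\bar F|^2=\sum_\mu(k+2|\mu|)(k/2)_\mu q_\mu.$$
If $\mu$ has more than $k$ parts, then $(k/2)_\mu=0\le(n/2)_\mu$. Otherwise, since $n=k+2$,
$$\frac{(k/2)_\mu}{(n/2)_\mu}=\prod_{i\le k}\frac{k-i+1}{k-i+1+2\mu_i}\le\prod_{i\le k}\frac{k}{k+2\mu_i}\le\frac k{k+2|\mu|}.$$
It follows that
$$kE\bar F^2+E|\nabla\bar F|^2\le kEF^2.\tag{4.1}$$

Now let $F$ be a $p$-vector whose components are such finite sums. Integration by parts gives
$$E[F^tH]=\sum_jE\big[\psi_j\,(y_j^t\bar F-\operatorname{div}_{y_j}\bar F)\big].$$
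Two more integrations by parts give the familiar Gaussian bound
$$E(y_j^t\bar F-\operatorname{div}_{y_j}\bar F)^2\le E|\bar F|^2+E|\nabla_{y_j}\bar F|^2,$$
where the last norm is the Euclidean norm of the Jacobian matrix. Summing over $j$ and applying (4.1) to each component,
$$(E[F^tH])^2\le k\,E|F|^2\sum_jE\psi_j^2.$$
The $L_A^{(n)}$ span a dense subspace of the square integrable functions of $W$, by the uniqueness theorem for Laplace transforms. The inequality follows. ∎

**Proof of Theorem 3.** Take a finitely supported prior on $\mathbb R^p\times\mathcal S$. Let $\bar m(x,y_1,\dots,y_k)$ be the marginal of $m$, and let $\bar f_0$ be the corresponding marginal of $f_0$. Fix $x$. Since every $\Sigma_i\ge\lambda I$, Lemma 5 gives
$$\int\frac{|J|^2}{m}\,dy\ge\int(2H^tJ-|H|^2m)\,dy\ge\sum_{j=1}^k\int\Big(2\psi_j\,y_j^t\nabla\bar m-\frac k\lambda\psi_j^2\,\bar m\Big)\,dy_1\cdots dy_k.$$
Take the supremum over the $\psi_j$, and then integrate over $x$. With $U=(\bar m/\bar f_0)^{1/2}$, the result is
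$$\mathcal B(\pi)\ge\frac{4\lambda}{k}\,E_0\int\sum_{j=1}^k(y_j^t\nabla U)^2\,dx.\tag{4.2}$$

Put $u(x)=E_0U(x,y_1,\dots,y_k)$. Then $u\in L^2$, and $u^2\ge m_0$ because $U^2\ge m_0$. The next step borrows the idea of the velocity averaging lemma of Golse, Lions, Perthame and Sentis (1988).

Take Fourier transforms in $x$. Under $\Sigma_0$, the variable $\sum_{j\le k}(y_j^t\xi)^2$ is distributed as $(\xi^t\Sigma_0\xi)\chi^2_k$. Its reciprocal therefore has mean $[(k-2)\xi^t\Sigma_0\xi]^{-1}$. By the Schwarz inequality,
$$(k-2)(\xi^t\Sigma_0\xi)\,|\hat u(\xi)|^2\le E_0\Big[\sum_{j=1}^k(y_j^t\xi)^2\,|\hat U(\xi,y)|^2\Big].$$
Plancherel's theorem and (4.2) now show that $u\in H^1$ and
$$\mathcal B(\pi)\ge\frac{4\lambda(k-2)}k\int(\nabla u)^t\Sigma_0\nabla u\ge\frac{k-2}{k}\cdot\frac{\lambda}{\mathrm{ch}_{\max}(\Sigma_0)}\cdot4\int|\Sigma_0\nabla u|^2.$$
This is (3.3) with the stated $\rho$. ∎

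## 5. The saving that must be given up

**Proof of Theorem 4.** Rotate so that $\Sigma_0$ is diagonal, with its largest and smallest roots in the first two positions. Write $\kappa=\kappa(\Sigma_0)$, and put
$$a=\Sigma_0^{1/2}(e_1+e_2)/\sqrt2,\qquad b=\Sigma_0^{-1}a,\qquad d=\tfrac12\max(n,\kappa)^{-1/2},\qquad\Sigma_1=\Sigma_0+d\,aa^t.$$
The densities $f_0,f_1$ of $y$ satisfy $\int f_1^2/f_0=(1-d^2)^{-n/2}\le2$. The matrix $K=d\,ab^t$ has norm $h=d(\kappa^{1/2}+\kappa^{-1/2})/2$, so
$$\tfrac14\min(1,\kappa/n)^{1/2}\le h\le\tfrac12.\tag{5.1}$$

Suppose $\rho\ge0$ can be retained. Let $m_0,m_1$ be nonnegative, continuously differentiable functions of compact support. Then for any Stein estimator with bounded $V$,
$$\rho\int Vm_0\,dx\le\iint\frac{|f_0\Sigma_0\nabla m_0+f_1\Sigma_1\nabla m_1|^2}{m_0f_0+m_1f_1}\,dx\,dy.\tag{5.2}$$
To see this, put the prior $m_0*N(0,\Sigma_1-\Sigma_0)$ at $\Sigma_0$ and the prior $m_1$ at $\Sigma_1$. The two marginals of $X$ are $m_j*\phi_{\Sigma_1}$. By (3.2) and the joint convexity of $|J|^2/m$, the Bayes saving is at most the right side of (5.2). Since $\rho$ can be retained, it is at least $\rho\int V\,(m_0*\phi_{\Sigma_1})$. Apply this to $L^{-1}\gamma(x/L)$ and $m_j(x/L)$, divide by $L^{p-2}$, and let $L\to\infty$. This gives (5.2).

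Change to the variable $z=\Sigma_0^{-1}x$, under which $\Sigma_0\nabla_x=\nabla_z$ and $\Sigma_1\nabla_x=(I+K)\nabla_z$. Write $z=(s,s')$ with $s\in\mathbb R^3$. Let
$$u(s)=(3-|s|^2)/2\quad(|s|\le1),\qquad u(s)=1/|s|\quad(|s|\ge1).$$
Then $\gamma=2\nabla_z\log u$ defines a Stein estimator. Its function $V=-4\Delta u/u$ is bounded and vanishes for $|s|>1$, and
$$\int Vu^2\,ds=4\int|\nabla u|^2\,ds=:I_0.$$

Let $M=[u(s)\chi(s/R)\omega_R(s')]^2$ for $R\ge1$. Here $\chi$ is a smooth cutoff equal to 1 on $|s|\le3$. The function $\omega_R$, omitted if $p=3$, is smooth and compactly supported, with $\int\omega_R^2=1$ and $\int|\nabla\omega_R|^2\to0$. Then $\int|\nabla M|^2/M\to I_0$ as $R\to\infty$.

Let $\hat a,\hat b,\hat s$ denote unit vectors, and let $e$ be the unit bisector of $\hat a$ and $\hat b$. Since $\hat a^t(2ee^t-I)\hat b=1$,
$$\hat a^t(2\hat s\hat s^t-I)\hat b\ge\tfrac12\quad\text{whenever }|\hat s-e|\le\tfrac18.$$
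Let $\eta_0(s)$ be a rotated copy of a fixed nonzero smooth function, with $0\le\eta_0\le1$, supported where $2<|s|<3$ and $|\hat s-e|\le1/8$. For $0<\varepsilon\le1/2$ put
$$\eta=\varepsilon\eta_0,\qquad m_0=(1-\eta)M,\qquad m_1=\eta M.$$

The left side of (5.2) is $\rho I_0$. Write $f_\eta=(1-\eta)f_0+\eta f_1$, so that $f_\eta\ge f_0/2$. The denominator in (5.2) is $Mf_\eta$, and the vector in the numerator is
$$f_\eta\nabla M+(f_1-f_0)M\nabla\eta+f_1K\nabla(\eta M).$$
Expanding the square and integrating over $y$ bounds the right side of (5.2) by
$$\int\frac{|\nabla M|^2}{M}+2\int(\nabla\log M)^tK\nabla(\eta M)+C_1\varepsilon^2,$$
with $C_1$ absolute. On the support of $\eta$, the Hessian of $\log M$ in $s$ is $2(2\hat s\hat s^t-I)/|s|^2$. Integrating by parts, the middle term equals
$$-4h\int\frac{\eta M}{|s|^2}\,\hat a^t(2\hat s\hat s^t-I)\hat b\ \le\ -c_1\varepsilon h,$$
with $c_1>0$ absolute.

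Let $R\to\infty$ to obtain $\rho I_0\le I_0-c_1\varepsilon h+C_1\varepsilon^2$. Choose $\varepsilon=h\min\{1,c_1/(2C_1)\}$. Then $1-\rho$ is at least an absolute constant times $h^2$, and (5.1) completes the proof. ∎

## 6. Comments

1. The estimators of Theorems 2 and 3 come from a separation argument and are not explicit. A closed form is available at some cost in the constant. Let $Q=I$ and $n\ge p$, and let $X+\gamma(X)$ be any Stein estimator at $I$. Let $w_p$ be the smallest root of $W$ and $e_p$ a corresponding unit vector. Put $a=w_p^2/(n-p+3)^2$ and
$$\delta=X+a\,\big[(n-p-1)W^{-1}+4e_pe_p^t/w_p\big]\gamma(X).$$
The matrix multiplying $\gamma$ is the $B$ of Lemma 1, and $\|B\|^2=a$. By (2.2) and Lemma 3,
$$G(\delta,\theta,\Sigma)\ge(E_\Sigma a)\,E_{\theta,\Sigma}V(X)\quad\text{for all }\theta,\Sigma.$$
This estimator is of the seed type of Gleser (1986). With the $\gamma$ of Efron and Morris (1972), for example, it shrinks a mean matrix toward low rank, and it is minimax under an arbitrary unknown covariance of all the entries.

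2. The estimators of Theorems 2 and 3 can be chosen to improve strictly on $X$ at every parameter point, unless $V=0$ almost everywhere. In the proof of Theorem 2, the reverse Minkowski inequality gives $M\ge\sum_i\omega(\Sigma_i)m_i$, where
$$\omega(\Sigma)=\Big(\int f_\Sigma^{2/3}f_0^{1/3}\Big)^{3/2}.$$
Lemma 4 therefore applies with $b=\rho\,\omega(\Sigma)E_{\theta,\Sigma}V(X)$. The same argument, with exponent $1/2$, applies to Theorem 3.

3. Berger et al. (1977) observed that their estimator gains little when $Q\Sigma$ has an exceptionally small root. Theorem 4 shows that such roots limit every general method of transfer. By Theorems 2 and 4, for fixed $p$ and $n\to\infty$, the best fraction that can be retained over all $\Sigma$ tends to 1 if and only if $n/\kappa(\Sigma_0)\to\infty$.

4. Several questions remain. The rate in Theorem 1 is not claimed to be optimal. Theorems 2 and 3 preserve the fraction $\rho$ of the saving only at the chosen $\Sigma_0$, although minimaxity holds throughout the model. The dependence on $p$ in Theorem 2 has not been shown to be necessary. In particular, it is left open whether a positive fraction can be retained for $n<p$ without a lower bound on $\Sigma$.
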